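# A Short Proof of the Large Sample Properties of Modified Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kasy and Sautmann proposed modified Thompson sampling, later called exploration sampling, for experiments that inform a policy choice. We give a short, self-contained proof of their main theorem, in corrected form. We assume binary outcomes, independent Beta priors, waves of fixed size, rounding that does not distort long-run shares, equal costs, and a unique best treatment. Almost surely, the best treatment receives half of the sample, the other shares converge, and the posterior probabilities of all sub-optimal treatments decay at one exponential rate. Posterior expected regret decays at the same rate, which no design giving half of the sample to the best treatment can exceed. The original optimality claim concerned frequentist average regret. It is false, as we confirm with a four-treatment example. The proof allows success rates of 0 and 1, and needs neither Beta tail bounds nor a preliminary argument that every treatment is assigned infinitely often.

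Keywords: Experimental design, exploration sampling, best arm identification

JEL Codes: C11, C90

# 1 Introduction

An experimenter who must pick one of several policies gains little from measuring the poor ones precisely. She should concentrate on the leading policy and its close competitors. Kasy and Sautmann (2019, 2021a) propose a simple way to do so. If $p^d$ is the posterior probability that treatment $d$ is best, the next wave assigns to $d$ a share proportional to $p^d(1-p^d)$.

Their main theorem (Proposition 1 in the 2019 draft) makes three statements about experiments with many waves of fixed size. First, the share of the best treatment tends to one half. Second, the other shares converge, and the posterior probabilities of the sub-optimal treatments vanish at a common exponential rate. Third, no algorithm with the first property has average regret vanishing at a faster rate.

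The third statement cannot be proved as written. Ariu et al. (2021) refuted its published version, and Section 3.3 refutes the wording of the draft. It becomes true when losses are evaluated under the posterior. For equal costs and a unique best treatment, we prove the first two statements as they stand, and the third for three posterior measures of loss.

Two observations make the proof short. The first is that the likelihood, raised to the power one over the sample size, is a product of powers of numbers in $[0,1]$. Such products are well behaved on the whole closed parameter cube, even if some treatment has a vanishing share. Every exponential rate we need then follows from the fact that $L^n$ norms converge to the maximum. The second is that consistency does not require showing that every treatment is assigned infinitely often. If the algorithm abandons a treatment, its assignment shares are summable, and this already forces its posterior probability to zero.

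The closest earlier work is Ariu et al. (2021, Theorem 4.1), which contains the simplest complete proof of a corrected theorem that we know. It rests on four lemmas and five auxiliary results, several of them taken or adapted from Russo (2016) and Shang et al. (2020). These include upper and lower tail bounds for pairs of Beta variables and a uniform martingale deviation bound. Our proof has two lemmas, both proved here. Its only outside inputs are the strong law of large numbers and, for random rounding, Lévy's extension of the Borel–Cantelli lemmas. It also gives somewhat more. Their theorem assumes that the best success rate is below 1, and it states the rate for the sum of the sub-optimal probabilities. We drop that assumption and obtain the rate for each treatment. Kasy and Sautmann (2021b) also issued a correction, which we know only through Rawat (2026). According to that summary, it restates optimality in terms of the posterior probability of a wrong choice and bounds posterior expected regret. We cover both quantities.

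Several ideas below are borrowed. The balanced allocation is that of Russo (2016), who builds on Glynn and Juneja (2004). The argument that an over-assigned treatment stops being assigned is Russo's (Lemmas 12 and 13). The bounds on the assignment shares in (A.2) are due to Kasy and Sautmann. Lemma 1 is a form of Laplace's method; related results appear in Ganesh and O'Connell (1999) for i.i.d. data and in Russo (2016) for adaptive designs under boundedness assumptions that exclude Beta priors. Goldberger and Rudi (2026) study the rate of posterior expected regret for a different sampling rule. Our counterexample uses a change of measure in the spirit of Audibert et al. (2010) and Carpentier and Locatelli (2016).

Section 2 describes the setting. Section 3 states the theorem, the counterexample, and an extension to unequal costs. Section 4 concludes. The appendix contains the proofs.

# 2 Setup

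**Treatments and outcomes.** There are $k\ge2$ treatments with fixed success rates $\theta=(\theta^1,\dots,\theta^k)\in[0,1]^k$. The best treatment is unique, and we label it 1. Costs are equal until Section 3.4. Each wave consists of $N\ge1$ new units, whose potential outcomes are i.i.d. across units. After $t$ waves, treatment $d$ has received $m_t^d$ units and produced $r_t^d$ successes. The vector of realized shares is $w_t=m_t/(Nt)$.

Apply the strong law of large numbers to the successive outcomes of each treatment. Under any algorithm, almost surely,

$$
r_t^d/m_t^d\to\theta^d\ \text{ if } m_t^d\to\infty,\qquad\text{and in every case}\qquad r_t^d=\theta^dm_t^d+o(t). \tag{2.1}
$$

**Prior and posterior.** The prior $\Pi_0$ is a product of Beta distributions with arbitrary positive parameters. We write $x\in[0,1]^k$ for a generic parameter vector. The posterior $\Pi_t$ is again a product of Beta distributions. Its density with respect to $\Pi_0$ is proportional to

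$$
L_t(x)=\prod_j (x^j)^{r_t^j}(1-x^j)^{m_t^j-r_t^j}.
$$

Let $A_d=\{x: x^d\ge x^j\text{ for all }j\}$. Then $p_t^d=\Pi_t(A_d)\in(0,1)$ is the posterior probability that $d$ is best.

**Modified Thompson sampling.** The target share of treatment $d$ in wave $t+1$ is

$$
q_t^d=\frac{p_t^d(1-p_t^d)}{\sum_jp_t^j(1-p_t^j)}.
$$

Write $Q_t^d=\sum_{s=0}^{t-1}q_s^d$. Since $Nq_t^d$ need not be an integer, it must be rounded. We require only that, almost surely,

$$
m_t^d=NQ_t^d+o(t),\qquad\text{and}\qquad m_t^d\to\infty\ \text{ if }\ Q_t^d\to\infty. \tag{2.2}
$$

This clearly holds if remainders are carried forward so that $m_t^d-NQ_t^d$ stays bounded. It also holds for any random assignment whose conditional mean is $Nq_t^d$, including independent draws from $q_t$. To see this, use Lévy's theorem (Williams, 1991, Theorem 12.15). For an adapted sequence of events, it says that almost surely the number that have occurred and the sum of their conditional probabilities given the past are either both bounded, or both divergent with ratio tending to 1. Apply it to the events "$d$ receives at least $i$ units in wave $t$," and sum over $i=1,\dots,N$.

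**Policy choice and loss.** The chosen policy $d_t^*$ maximizes the posterior mean. Let $h_d(x)=\max_jx^j-x^d$ be the regret from choosing $d$ when the parameter is $x$. We consider three *posterior losses*:

$$
R_t=\int h_{d_t^*}\,d\Pi_t,\qquad e_t=1-p_t^{d_t^*},\qquad W_t=\sum_d h_d(\theta)\,p_t^d .
$$

These are posterior expected regret, the posterior probability of a wrong choice, and the posterior weighted policy regret of Ariu et al. (2021). *Average regret* is the frequentist quantity $\bar R_t=E_\theta[h_{d_t^*}(\theta)]$.

We say that a positive sequence $a_t$ has *exponent* $\gamma$ if $-\frac1{Nt}\log a_t\to\gamma$.

# 3 Analysis of modified Thompson sampling

## 3.1 The balanced shares

Let $K(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$ be the Bernoulli divergence and $H$ the binary entropy. We use the conventions $0\log 0=0$, $0\cdot\infty=0$ and $0^0=1$. For $d\ne1$ and $u\ge0$, define

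$$
g_d(u)=\min_{0\le y\le z\le1}\left[\tfrac12K(\theta^1,y)+uK(\theta^d,z)\right]. \tag{3.1}
$$

This measures the evidence against $d$ when treatment 1 has share $1/2$ and treatment $d$ has share $u$.

The objective is convex, and its unconstrained minimizer $(\theta^1,\theta^d)$ is infeasible. The minimum is therefore attained on the line $y=z$. On that line it is attained at the pooled mean $z_d(u)=(\theta^1+2u\theta^d)/(1+2u)$, which gives

$$
g_d(u)=(\tfrac12+u)H(z_d(u))-\tfrac12H(\theta^1)-uH(\theta^d).
$$

Thus $g_d$ is continuous and $g_d(0)=0$. It is also strictly increasing: since $z_d(u)\neq\theta^d$, lowering $u$ while keeping the same minimizer strictly lowers the objective.

It follows that $\sum_{d\ne1}g_d^{-1}$ increases continuously and strictly from 0 to at least $1/2$ on the interval $[0,\min_dg_d(1/2)]$. Hence there are unique numbers $\Gamma>0$ and $\rho^d>0$ such that

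$$
g_d(\rho^d)=\Gamma\quad\text{for all }d\ne1,\qquad\sum_{d\ne1}\rho^d=\tfrac12 .
$$

Set $\rho^1=1/2$. Any other share vector $w$ with $w^1=1/2$ has $w^d<\rho^d$ for some $d$. Therefore, whenever $w^1=1/2$,

$$
\gamma(w):=\min_{d\ne1}g_d(w^d)\le\Gamma,\qquad\text{with equality if } w=\rho. \tag{3.2}
$$

## 3.2 The large sample behavior of modified Thompson sampling

**Proposition 1** *Consider the setting of Section 2, with equal costs, any $\theta\in[0,1]^k$ with a unique best treatment, and modified Thompson sampling with rounding that satisfies (2.2). Almost surely, as $t\to\infty$:*

1. *The share $w_t^1$ of the best treatment converges to $1/2$.*
2. *For every $d\ne1$, the share $w_t^d$ converges to $\rho^d$, and $p_t^d$ has exponent $\Gamma$.*
3. *Each posterior loss $\ell_t\in\{R_t,e_t,W_t\}$ has exponent $\Gamma$. Under any other algorithm, almost surely on the event that $w_t^1\to1/2$,*
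$$\limsup_{t\to\infty}\,-\frac1{Nt}\log \ell_t\le\Gamma .$$

The proof is in Appendix A.1. We first show that $p_t^1\to1$, which gives statement 1. From then on, $q_t^d$ is at most about $p_t^d/(1-p_t^1)$. By (3.2), the denominator decays at a rate of at most $\Gamma$. If the share of $d$ exceeds $\rho^d$ by a fixed margin, the numerator decays strictly faster, so $d$ receives almost nothing until the excess is gone. No share can therefore stay above its target. Since shares and targets both sum to one, all shares converge. Inequality (3.2) also gives the bound for other algorithms.

## 3.3 Average regret

Statement 3 fails if the posterior losses are replaced by average regret. Ariu et al. (2021) show that, with sufficiently many treatments, the rate claimed in the published article is unattainable at some parameter values. The draft claims only that no competitor is faster. The next result exhibits a faster competitor.

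**Proposition 2** *Let $k=4$ and $N=1$, with uniform priors and equal costs. Let modified Thompson sampling draw each assignment from $q_t$, and let ties in the final choice be broken uniformly at random. There are an $\varepsilon>0$ and an alternative algorithm with the following properties. The alternative satisfies statement 1 at every $\theta$ with a unique best treatment. Moreover, whenever $\theta^1=1/2$ and $\theta^2,\theta^3,\theta^4\le\varepsilon$,*

$$
\limsup_{t\to\infty}-\frac1t\log\bar R_t^{\,\mathrm{modified}}<\frac38\log2<\liminf_{t\to\infty}-\frac1t\log\bar R_t^{\,\mathrm{alternative}}.
$$

The proof is in Appendix A.2. Average regret is driven by rare histories on which the best treatment looks poor. Almost sure limits place no restriction on those histories.

## 3.4 Unequal costs

The setting of Kasy and Sautmann (2019) allows known costs $c^d$, although their large sample analysis is written without them. To include costs, rank treatments by $x^d-c^d$ in the definitions of $A_d$, $h_d$ and $d_t^*$.

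**Proposition 3** *Suppose that $\theta\in(0,1)^k$, that $|c^d-c^j|<1$ for all $d,j$, and that treatment 1 uniquely maximizes $\theta^d-c^d$. Then Proposition 1 holds for some non-random $\Gamma>0$ and $\rho^d\ge0$, except that the exponent of $p_t^d$ is asserted only when $\rho^d>0$. If $\theta^1-c^1\le1-c^d$ for all $d\ne1$, then every $\rho^d$ is positive and Proposition 1 holds in full.*

The last condition says that each treatment, if it always succeeded, would be at least as good as the best one. Without it the exponents can differ. Appendix A.3 gives the proof and an example. We do not treat unequal costs combined with success rates of exactly 0 or 1.

# 4 Conclusion

With equal costs and a unique best treatment, the large sample theory of modified Thompson sampling reduces to Laplace's method and the comparison (3.2). The algorithm balances the evidence against the sub-optimal treatments. Among designs that give half of the sample to the best treatment, this maximizes the rate at which posterior losses vanish. It need not maximize the rate for average regret.

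# References

Ariu, K., Kato, M., Komiyama, J., McAlinn, K., and Qin, C. (2021). Policy choice and best arm identification: Asymptotic analysis of exploration sampling. arXiv:2109.08229.

Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. In *Conference on Learning Theory*.

Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *Conference on Learning Theory*.

Ganesh, A. and O'Connell, N. (1999). An inverse of Sanov's theorem. *Statistics & Probability Letters*, 42(2):201–206.

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*.

Goldberger, M. and Rudi, N. (2026). A simple and general approach to top-$k$ selection. arXiv:2610.26407.

Kasy, M. and Sautmann, A. (2019). Adaptive treatment assignment in experiments for policy choice. Draft of April 15.

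Kasy, M. and Sautmann, A. (2021a). Adaptive treatment assignment in experiments for policy choice. *Econometrica*, 89(1):113–132.

Kasy, M. and Sautmann, A. (2021b). Correction to the preceding article, as summarized in Rawat (2026, Section 15.2).

Rawat, P. (2026). A survey of reinforcement learning for economics. arXiv:2603.08956.

Russo, D. (2016). Simple Bayesian algorithms for best arm identification. arXiv:1602.08448.

Shang, X., de Heide, R., Kaufmann, E., Ménard, P., and Valko, M. (2020). Fixed-confidence guarantees for Bayesian best-arm identification. In *AISTATS*. arXiv:1910.10945.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.

# A Appendix

## A.1 Proof of Proposition 1

Fix a sample path on which (2.1) holds and, for modified Thompson sampling, (2.2) holds as well. Everything in this subsection is deterministic. The two lemmas apply to any algorithm.

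**Lemma 1** *Suppose that $w_t\to w$ along a subsequence. Let $h\ge0$ be a bounded measurable function on $[0,1]^k$ that is positive on a nonempty open set $U\subset(0,1)^k$ and zero outside the closure $S$ of $U$. Along that subsequence, $\int h\,d\Pi_t$ has exponent*

$$
\min_{x\in S}\sum_jw^jK(\theta^j,x^j).
$$

**Proof:** Let $F_t=L_t^{1/(Nt)}$. This is a product of $2k$ factors $b^{a_t}$, with $b=x^j$ or $b=1-x^j$. By (2.1), the powers $a_t$ converge to those of

$$
F(x)=\prod_j(x^j)^{w^j\theta^j}(1-x^j)^{w^j(1-\theta^j)}=F(\theta)\exp\Big(-\sum_jw^jK(\theta^j,x^j)\Big).
$$

The function $F$ is continuous on $[0,1]^k$, and its maximum is $F(\theta)>0$.

If $a_t\to a>0$, then $b^{a_t}\to b^a$ uniformly on $[0,1]$. If $a_t\to0$, then $b^{a_t}\le1=b^0$, and convergence is uniform for $b$ bounded away from 0. Hence $F_t\le F+o(1)$ uniformly on $[0,1]^k$, and $F_t\to F$ uniformly on compact subsets of $(0,1)^k$.

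For any closed ball $V\subset U$ we have $\int_Vh\,d\Pi_0>0$, and

$$
\Big(\int_Vh\,d\Pi_0\Big)^{1/(Nt)}\min_VF_t\ \le\ \Big(\int hL_t\,d\Pi_0\Big)^{1/(Nt)}\ \le\ (\sup h)^{1/(Nt)}\max_SF_t .
$$

The left side tends to $\min_VF$, which can be made arbitrarily close to $\max_SF$ by the choice of $V$. The upper limit of the right side is at most $\max_SF$. So the middle term tends to $\max_SF>0$. Divide by the same result for $h=1$ and take logarithms. □

For $d\ne1$, let $B_d=\{x:x^d\ge x^1\}$, so that $A_d\subset B_d$. These sets are convex with nonempty interior, so Lemma 1 applies to their indicators.

**Lemma 2** *Suppose that $w_t\to w$ along a subsequence, with $w^1=1/2$. Along that subsequence, $\Pi_t(B_d)$ has exponent $g_d(w^d)$, and each of $1-p_t^1$, $R_t$, $e_t$ and $W_t$ has exponent $\gamma(w)$.*

**Proof:** The first claim follows from Lemma 1 and (3.1), since coordinates other than $1$ and $d$ can be set to their true values.

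Next apply Lemma 1 to $h_d$ and to the indicator of $\{h_d>0\}$, whose integral is $1-p_t^d$. For $d=1$ we have $S=\bigcup_{j\ne1}B_j$, so both integrals have exponent $\gamma(w)$. For $d\ne1$ we have $\theta\in S$, so both have exponent 0.

The policy $d_t^*$ minimizes $\int h_d\,d\Pi_t$. If $\gamma(w)>0$, then $d_t^*=1$ eventually. If $\gamma(w)=0$, all of these integrals have exponent 0. In either case $R_t$ and $e_t$ have exponent $\gamma(w)$. Finally,

$$
\min_{d\ne1}h_d(\theta)\le \frac{W_t}{1-p_t^1}\le\max_{d\ne1}h_d(\theta), \tag{A.1}
$$

and both bounds are positive constants. □

**Proof of Proposition 1:**

1. **The share of the best treatment converges to $1/2$.**

   For $j\ne d$ we have $p_t^d\le1-p_t^j\le1$. Thus $\sum_{j\ne d}p_t^j(1-p_t^j)$ lies between $p_t^d(1-p_t^d)$ and $1-p_t^d$, which gives
   $$
   \frac{p_t^d}{1+p_t^d}\le q_t^d\le\frac12. \tag{A.2}
   $$

   Choose open intervals $J^j\ni\theta^j$ such that $J^1$ lies above all the others, and let $v_t^j=\Pi_t(x^j\in J^j)>0$. If $m_t^j$ is bounded, then $v_t^j$ is eventually constant. Otherwise the Beta posterior of $x^j$ has mean tending to $\theta^j$ and variance tending to 0, so $v_t^j\to1$. Hence $p_t^1\ge\prod_jv_t^j$ is bounded away from 0. By (A.2) and (2.2), $m_t^1\to\infty$, and so $v_t^1\to1$.

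   Now take $d\ne1$. If $m_t^d\to\infty$, then $p_t^d\le(1-v_t^1)+(1-v_t^d)\to0$. If $m_t^d$ is bounded, then $\sum_tq_t^d<\infty$ by (2.2), and $p_t^d\le2q_t^d\to0$ by (A.2).

   Therefore $p_t^1\to1$. By (A.2), $q_t^1\to1/2$, and by (2.2), $w_t^1\to1/2$.

2. **The other shares converge to $\rho^d$.**

   Fix $d\ne1$ and $\delta>0$. Let $\mathcal T=\{t:Q_t^d>(\rho^d+\delta)t\}$ and $\eta=g_d(\rho^d+\delta)-\Gamma>0$. Keeping only the term $j=1$ in the denominator of $q_t^d$ gives
   $$
   q_t^d\le\frac{\Pi_t(B_d)}{p_t^1(1-p_t^1)} .
   $$
   Every infinite subset of $\mathcal T$ contains a subsequence along which $w_t$ converges. By step 1 and (2.2), the limit $w$ has $w^1=1/2$ and $w^d\ge\rho^d+\delta$. By Lemma 2 and (3.2), the right side has exponent $g_d(w^d)-\gamma(w)\ge\eta$ along this subsequence. Consequently $q_t^d\le e^{-\eta Nt/2}$ for all but finitely many $t\in\mathcal T$, and $C=\sum_{t\in\mathcal T}q_t^d$ is finite.

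   Given $t\ge1$, let $s<t$ be the last index outside $\mathcal T$. It exists because $0\notin\mathcal T$. Then
   $$
   Q_t^d\le Q_s^d+1+C\le(\rho^d+\delta)t+1+C .
   $$
   Since $\delta$ is arbitrary, (2.2) gives $\limsup w_t^d\le\rho^d$ for every $d$. Both $w_t$ and $\rho$ sum to one, so $w_t\to\rho$.

3. **Each $p_t^d$ with $d\ne1$ has exponent $\Gamma$.**

   The minimum of $\sum_j\rho^jK(\theta^j,x^j)$ over $B_d$ is $g_d(\rho^d)=\Gamma$. By Lemma 1, it suffices to find a minimizer in the smaller set $A_d$.

   Take the minimizer $x$ given by (3.1), with $x^j=\theta^j$ for $j\notin\{1,d\}$. It satisfies $\rho^dK(\theta^d,x^d)>0$. If $x$ belonged to $B_j$ for some $j\notin\{1,d\}$, we would have the contradiction
   $$
   \Gamma\le g_j(\rho^j)\le\tfrac12K(\theta^1,x^1)<g_d(\rho^d)=\Gamma .
   $$
   Hence $x^j<x^1\le x^d$ for all such $j$, and $x\in A_d$.

4. **The posterior losses have exponent $\Gamma$, and no algorithm with $w_t^1\to1/2$ does better.**

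   The first claim is Lemma 2 with $w=\rho$. For the second, take a subsequence along which $-\frac1{Nt}\log\ell_t$ tends to its upper limit. Pass to a further subsequence along which $w_t$ converges, say to $w$. By Lemma 2 and (3.2), the upper limit equals $\gamma(w)\le\Gamma$. □

## A.2 Proof of Proposition 2

Let $\theta^1=1/2$ and $\theta^2,\theta^3,\theta^4\le\varepsilon<1/2$. Then $\bar R_t$ is within constant factors of $P_\theta(d_t^*\ne1)$, so we bound this probability.

1. **Modified Thompson sampling.**

   Run the algorithm with every outcome a failure. Among the three treatments that are not chosen at time $t$, one has at most $t/3$ units. By symmetry, the event $\{d_t^*\ne1,\ m_t^1\le t/3\}$ has probability at least $1/4$ in this run. Under $\theta$, the probability of each history in this event is multiplied by $\prod_j(1-\theta^j)^{m_t^j}$. Hence
   $$
   P_\theta(d_t^*\ne1)\ge\tfrac14\,2^{-t/3}(1-\varepsilon)^t .
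   $$

2. **The alternative algorithm.**

   Work in cycles of 20 waves. At the start of a cycle, the leader is the treatment with the highest posterior mean, with ties going to the lowest index. Assign 10 units to the leader, 8 to the lowest-indexed other treatment, and 1 to each of the remaining two.

   Every treatment is assigned infinitely often. At any parameter with a unique best treatment, that treatment is therefore eventually always the leader, and statement 1 holds. Moreover, on every path, $m_t^1\ge2t/5-8$ and $m_t^d\ge t/20-1$.

   Fix $z\in(\varepsilon,1/2)$. A wrong choice requires a posterior mean of at most $z$ for treatment 1, or of at least $z$ for some other treatment. After $m$ observations, the posterior mean is within $1/m$ of the sample mean. Chernoff's bound says that the mean of $m$ Bernoulli$(a)$ draws reaches $z$ or beyond, on the side away from $a$, with probability at most $e^{-mK(z,a)}$. Summing over the four treatments and at most $t$ possible sample sizes gives
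   $$
   \liminf_{t\to\infty}-\frac1t\log P_\theta(d_t^*\ne1)\ge\min\left\{\tfrac25K(z,\tfrac12),\ \tfrac1{20}K(z,\varepsilon)\right\}.
   $$

3. **Comparison.**

   As $z\to0$, $K(z,\frac12)\to\log2$, so we can fix $z>0$ with $\frac25K(z,\frac12)>\frac38\log2$. Then take $\varepsilon<z$ so small that $\frac1{20}K(z,\varepsilon)>\frac38\log2$ and $\frac13\log2-\log(1-\varepsilon)<\frac38\log2$. □

## A.3 Proof of Proposition 3

Let $B_d=\{x:x^d-c^d\ge x^1-c^1\}$, and replace the constraint $y\le z$ in (3.1) by $y-c^1\le z-c^d$. Since costs differ by less than 1, the sets $A_d$ and $B_d$ remain convex with nonempty interior.

The function $g_d$ is the infimum, over feasible $(y,z)\in(0,1)^2$, of nondecreasing affine functions of $u$. It is therefore concave, nondecreasing and upper semicontinuous, and hence continuous on $[0,\infty)$.

For $u>0$, any minimizer lies in $(0,1)^2$ and has $z\ne\theta^d$. Indeed, $z=\theta^d$ would force $y<\theta^1$. Raising $y$ and $z$ by the same small amount would then lower the first term to first order, while raising the second only to second order. As in Section 3.1, it follows that $g_d$ is strictly increasing. Also, $g_d(0)=0$ when $\theta^1-c^1\le1-c^d$.

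For $a$ between $\min_dg_d(0)$ and $\min_dg_d(1/2)$, let $u_d(a)$ be the least $u\ge0$ with $g_d(u)\ge a$. The sum $\sum_{d\ne1}u_d(a)$ increases continuously and strictly from 0 to at least $1/2$. Let $\Gamma>0$ be the point where it equals $1/2$, and set $\rho^d=u_d(\Gamma)$. Then $g_d(\rho^d)\ge\Gamma$, with equality if $\rho^d>0$. In addition, $\rho^d>0$ whenever $g_d(0)=0$. Inequality (3.2) still holds, because $w^d<\rho^d$ implies $\rho^d>0$.

These are the only properties of $A_d$, $B_d$, $g_d$ and $\rho$ used in Appendix A.1. That proof now applies with all comparisons between treatments made net of costs, including the choice of the intervals $J^j$, and with step 3 restricted to treatments with $\rho^d>0$. □

To see that the exponents can differ, take $k=3$, $c=(0,0,\frac12)$ and $\theta^1=\frac34$. Then $g_3(0)=\frac12K(\frac34,\frac12)>0$. If $\theta^2$ is close enough to $\theta^1$ from below, then $\Gamma\le g_2(\frac12)<g_3(0)$, so $\rho^3=0$ and $\rho^2=\frac12$. In this case $p_t^2$ has exponent $\Gamma$, while $p_t^3\le\Pi_t(B_3)$ decays strictly faster.
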